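# A Short Proof of the Efficiency of Distributed Experimentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who learn only from their own rewards and always choose the option that looks best can settle on a poor one. Lobel, Mani and Reed showed that, in a Brownian bandit with horizon $T$, a central planner who can only discard arms nevertheless achieves logarithmic regret with $12\log T$ such agents. We give a short, self-contained proof of their theorem, with the same policy, hypotheses and constants. The main step exchanges the noise of better and worse arms. This bounds each agent's effort on the better arms by a random variable that the planner cannot influence. No hitting-time distributions, auxiliary policies or dynamic programming are needed. The proof also reduces the leading coefficient of the bound from linear to logarithmic in the number of arms.

## 1. Introduction

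A decision maker who controls every pull of a multi-armed bandit can keep regret logarithmic in the horizon. In many organizations, however, the pulls are made by people with no reason to experiment. A physician, for example, prescribes the drug that has worked best in her own practice. A regulator sees the outcomes of all physicians, but may be able to do nothing except withdraw a drug.

Lobel et al. [2025] proved that this power is enough. Their planner discards an arm when its upper confidence bound falls to the *anchor rate*, the largest lower confidence bound seen so far. Suppose there are $J$ arms whose drifts differ by at least $2\Delta$, and $I\ge 12\log T$ myopic agents. Their main result (Theorem 11 and Corollary 4 there) shows that the expected effort on suboptimal arms is logarithmic, with leading term $576J\log(IT)/\Delta^2$.

The difficulty is that the planner cannot make anyone pull a good arm. One would like to argue that each agent favors good arms on average, and then apply a concentration inequality. But the planner reacts to all the agents, so their efforts are dependent. The original proof describes the dynamics of a myopic agent, computes a hitting-time distribution, and derives stochastic dominance results from it. It transfers these to general policies by conditioning, introduces a family of auxiliary policies, and bounds the learning time by dynamic programming. Thirteen lemmas and three intermediate theorems are involved.

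Our proof has three lemmas. One says that the confidence bounds hold. The other two are as follows.

- An agent's effort on a group of better arms, relative to a group of worse arms, is bounded below on every sample path by a function of that agent's own noise. Exchanging the noise of the two groups shows that this guaranteed share averages at least one half (Lemma 1). These bounds are automatically independent across agents.
- Cut the ranked list of arms anywhere. The arms above the cut receive little effort before the anchor rate reaches the cut, and the arms below it receive little effort afterwards (Lemma 3).

Hoeffding's inequality then shows that the anchor rate climbs quickly from the cut below arm $2m$ to the cut below arm $m$. Summing over $m=1,2,4,\dots$ finishes the argument. What remains is arithmetic, to put the bound in its original form.

The result is somewhat stronger than the original. The coefficient $576J$ becomes $O(\log J)$, and $8\log T$ agents suffice. We also do not need the conditions $\Delta<4\alpha$ (with $\alpha$ the confidence parameter) and $J<IT$. These are absent from the original statement but are used in its proof.

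## 2. Related Work

The closest work is Lobel et al. [2025], which contains the only earlier proof of the theorem that we know. The model, the policy and the theorem are theirs. So is the plan of repeatedly halving the ranked list of arms, comparing the better half with the worse half, and concentrating over agents. We keep that plan but use none of their lemmas. Our contributions are the policy-independent comparison in Lemma 1 and the accounting that lets each halving be treated separately.

The centralized benchmark is due to Lai and Robbins [1985]. Elimination by confidence bounds, with a gap-dependent budget for each arm, appears in Even-Dar et al. [2006], and our Lemma 3 is an argument of that kind. Immorlica et al. [2020] also obtain exploration from separate groups of myopic agents, but their planner controls information rather than arms.

On the technical side, the description of follow-the-leader strategies through running minima comes from Mandelbaum [1987]. We need only one elementary inequality from that description, and we prove it. Related reasoning about how low an empirical mean ever falls underlies the analyses of the greedy algorithm by Bayati et al. [2020] and Jedor et al. [2021]. Exchanging identically distributed inputs is a standard coupling device; Sellke and Valiant [2026] use it for a different bandit comparison. Lemma 2 applies the method of mixtures of Robbins and Siegmund [1970].

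## 3. Model

We use the setting of Lobel et al. [2025]. There are $I\ge1$ agents, $J\ge2$ arms and a horizon $T\ge e\sqrt{\pi/2}$. The drifts of the arms are unknown and distinct. For the analysis we label them $\mu_1>\dots>\mu_J$ and write $2\Delta$ for the smallest gap, so that

$$\mu_k-\mu_j\ge 2(j-k)\Delta\qquad\text{for }k\le j. \tag{1}$$

**The agents.** By time $t$, agent $i$ has put effort $\tau^i_j(t)$ into arm $j$. These functions start at zero, are non-decreasing and satisfy $\sum_j\tau^i_j(t)=t$, so they are continuous. Effort $s$ on arm $j$ yields the reward $\mu_js+B^i_j(s)$, where the $B^i_j$ are independent standard Brownian motions. The agent's drift estimate and its running minimum are

$$\hat\mu^i_j(s)=\frac{\mu_js+B^i_j(s)}{1+s},\qquad \underline\mu^i_j(s)=\min_{0\le u\le s}\hat\mu^i_j(u).$$

A discarded arm never receives effort again. The agents are myopic in the following sense.

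> **(M)** If $\tau^i_j(u)>\tau^i_j(t)$ for all $u>t$, then $j$ maximizes $\hat\mu^i_k(\tau^i_k(t))$ over the arms $k$ available at time $t$.

**The planner.** The total effort and total noise of arm $j$ are

$$N_j(t)=\sum_i\tau^i_j(t),\qquad W_j(t)=\sum_iB^i_j(\tau^i_j(t)).$$

The planner observes the average reward $\mu_j+W_j/N_j$ and forms the confidence bounds

$$C_j^\pm(t)=\mu_j+\frac{W_j(t)}{N_j(t)}\pm\rho(N_j(t)),\qquad \rho(n)=\alpha\Big(\frac1n+\frac1{\sqrt n}\Big),\qquad \alpha=\frac32\sqrt{\log\frac{JIT}{\sqrt{2\pi}}}.$$

At zero effort we set $\rho=\infty$ and $C_j^\pm=\pm\infty$. The anchor rate is

$$\ell(t)=\max_j\sup_{0<s<t}C_j^-(s).$$

It is non-decreasing, and $\ell(t)\ge C_j^-(t)$ by continuity. The policy $\pi^*$ discards arm $j$ as soon as $C^+_j(t)\le\ell(t)$, subject to keeping at least one arm. Its regret $\tilde Z_{\pi^*}(T,\boldsymbol\mu)$ is $IT\mu_1$ minus the expected total reward.

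**Standard tools.** As in Mandelbaum [1987], efforts do not anticipate rewards: the event $\{\tau^i_j(t)\le s^i_j\text{ for all }i,j\}$ is determined by the paths $B^i_j$ on the intervals $[0,s^i_j]$. We use three classical facts.

- *Optional sampling* [Kurtz, 1980]. For any such efforts, $W_j$ and $\exp(\lambda W_j-\lambda^2N_j/2)$, $\lambda\in\mathbb R$, are continuous martingales.
- *Ville's inequality.* A non-negative continuous martingale started at $z$ reaches a level $c>0$ with probability at most $z/c$.
- *Hoeffding's inequality* [Hoeffding, 1963]. If $Y^1,\dots,Y^I\in[0,d]$ are independent with means at least $d/2$, then $\mathbb P(\sum_iY^i\le Id/4)\le e^{-I/8}$.

## 4. Single Agent with a Central Planner

We first compare the efforts of one agent on two groups of arms. For a vector $\boldsymbol s$ and a set of arms $G$, write $s_G=\sum_{k\in G}s_k$. All proofs are in the Appendix.

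**Lemma 1.** *Let $1\le m<J$ and $d>0$, and put $G=\{1,\dots,m\}$ and $H=\{m+1,\dots,\min(2m,J)\}$. For each agent $i$ there is a random variable $Y^i\in[0,d]$, depending only on that agent's Brownian motions, with the following properties.*

*(i) Under any policy, at every time $t\le T$ before which no arm of $G$ has been discarded,*
$$Y^i\le\max\{\tau^i_G(t),\,d-\tau^i_H(t)\}.$$

*(ii) $\mathbb E[Y^i]\ge d/2$.*

In particular, once the agent has spent $d$ on the two groups together, at least $Y^i$ has gone to the better one. Part (i) holds path by path, so it can be applied at a time that depends on all the agents, without any conditioning.

## 5. Multiple Agents with a Central Planner

From now on the planner uses $\pi^*$.

### 5.1 Confidence Bounds on the Drift

Let $\mathcal E$ be the event that $C_j^-(t)<\mu_j<C_j^+(t)$ for all $j$ and all $t\le T$. Let $\varepsilon=1-\mathbb P(\mathcal E)$.

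**Lemma 2.** *We have $IT\varepsilon\le\sqrt{2\pi}\log_2(IT)$. If $I\ge15$, then $IT\varepsilon<\sqrt{2\pi}\log_2(IT)-10$.*

On $\mathcal E$ we have $\ell\le\mu_1<C_1^+$ throughout. Arm 1 is then never discarded, and the requirement to keep one arm never binds.

### 5.2 The Rise of the Anchor Rate

For $1\le m<J$, let
$$t_m=\inf\{t\in(0,T]:\ell(t)\ge\mu_m-\Delta\},$$
with $t_m=T$ if the set is empty. For $m\ge J$, let $t_m=0$. Thus $t_1\ge t_2\ge\cdots$.

By (1), the $r$-th arm on either side of the level $\mu_m-\Delta$ is at distance at least $(2r-1)\Delta$ from it. Let $n_r$ be the effort at which a confidence interval has this width:
$$2\rho(n_r)=(2r-1)\Delta .$$
Put $Q_r=n_1+\dots+n_r$, with $Q_r=0$ for $r\le0$.

**Lemma 3.** *On $\mathcal E$, the following hold for each $1\le m<J$.*

*(i) Before time $t_m$, none of the arms $1,\dots,m$ is discarded, and together they receive effort at most $Q_m$.*

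*(ii) After time $t_m$, the arms $m+1,\dots,J$ together receive effort at most $Q_{J-m}$.*

Between $t_{2m}$ and $t_m$, therefore, all but a fixed amount of effort goes to the arms $m+1,\dots,2m$. Lemma 1 makes it unlikely that this lasts long. To state the conclusion, let

$$L=\lceil\log_2J\rceil,\qquad \mathcal M=\{1,2,4,\dots,2^{L-1}\},\qquad D=4\sum_{m\in\mathcal M}(Q_m+Q_{J-2m}).$$

**Theorem 1.** *With probability at least $1-\varepsilon-Le^{-I/8}$,*
$$t_1<\frac DI\qquad\text{and}\qquad\sum_{j\ge2}N_j(T)\le D+Q_{J-1}\le(8L-3)\,Q_{J-1}.$$
*Moreover, with $y=2\alpha/\Delta$,*
$$Q_{J-1}\le\tfrac53y^2+\tfrac43\big(1+\tfrac12\log J\big)y. \tag{2}$$

### 5.3 Regret under the Policy

The total effort is $IT$, so Theorem 1 gives, for any number of agents,

$$\mathbb E\Big[\sum_{j\ge2}N_j(T)\Big]\le(8L-3)\,Q_{J-1}+IT\varepsilon+ITLe^{-I/8}. \tag{3}$$

By (2), the coefficient of $\log(JIT)/\Delta^2$ in this bound is $15(8L-3)$. The last term is at most $8L\log T$ once $I\ge8\log T$. Rounding (3) upward gives the main theorem.

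**Theorem 2** (Theorem 11 and Corollary 4 of Lobel et al. [2025]). *If $I\ge12\log T$, then for every vector $\boldsymbol\mu$ of distinct drifts,*
$$\mathbb E\Big[\sum_{j\ge2}N_j(T)\Big]<\left(\frac{576J}{\Delta^2}+\frac{\sqrt{2\pi}}{\log2}\right)\log IT+\frac{I\log_2J}{T^{\frac{I}{12\log T}-1}}.$$
*The regret $\tilde Z_{\pi^*}(T,\boldsymbol\mu)$ is less than $\mu_1-\mu_J$ times the right-hand side.*

Their bound on the speed of learning also follows from Theorem 1, although we do not need it for Theorem 2.

**Corollary 1** (cf. Theorem 10 of Lobel et al. [2025]). *If $\Delta\le4\alpha$ and $t=\frac{112\alpha^2}{\Delta^2I}(J-1)\le T$, then $\ell(t)\ge\mu_1-\Delta$ with probability at least*
$$1-\frac{\sqrt{2\pi}\log_2(IT)}{IT}-(\log_2J)\,e^{-I/12}.$$

The original statement omits the restriction on $\Delta$, which enters its proof through Lemma 10 of that paper. Appendix A.3 shows that some such restriction is necessary here. Theorems 1 and 2 hold for every $\Delta>0$.

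## 6. Conclusion

The efficiency of discarding arms rests on one property of myopic agents. Each agent guarantees the better arms a share of its effort that depends only on its own noise and averages at least one half. Since this share does not depend on the policy, the interaction among agents never has to be analyzed. It would be interesting to know whether the remaining factor $\log J$ in the leading term of (3) can be removed.

## A. Appendix

### A.1 Proof for Section 4

*Proof of Lemma 1.* We drop the superscript $i$. Call $\boldsymbol s\in[0,T]^{G\cup H}$ *compatible* if
$$\max_{k\in G}\underline\mu_k(s_k)\le\min_{j\in H}\underline\mu_j(s_j),$$
and define
$$Y=\min_{\boldsymbol s\text{ compatible}}\max\{s_G,\,d-s_H\}.$$
The compatible vectors form a compact set containing $\boldsymbol 0$, so the minimum is attained and lies in $[0,d]$. It is a lower semicontinuous function of the agent's Brownian paths, and hence measurable.

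(i) It suffices to show that the agent's efforts at time $t$ are compatible. Fix $k\in G$ and $j\in H$. For $0\le s<\tau_j(t)$, let $u<t$ be the last time at which $\tau_j(u)=s$. Arm $k$ is available at time $u$, so (M) gives
$$\hat\mu_j(s)\ge\hat\mu_k(\tau_k(u))\ge\underline\mu_k(\tau_k(t)).$$
Taking the infimum over $s$ gives $\underline\mu_j(\tau_j(t))\ge\underline\mu_k(\tau_k(t))$. This also holds if $\tau_j(t)=0$, since $\underline\mu_j(0)=0\ge\underline\mu_k$.

(ii) Exchange $B_j$ with $B_{j-m}$ for every $j\in H$, leaving the drifts in place, and mark the resulting quantities with primes. Then $Y'$ has the same law as $Y$. It suffices to show that $Y+Y'\ge d$ almost surely.

Let $j\in H$ and $k=j-m$. The estimates $\hat\mu'_j$ and $\hat\mu_k$ have the same noise and $\mu_j<\mu_k$, so $\hat\mu'_j(u)<\hat\mu_k(u)$ for all $u>0$. Almost surely, a Brownian motion with drift takes negative values arbitrarily close to time zero. The minimum defining $\underline\mu_k(v)$ is therefore attained at a positive effort whenever $v>0$, and so
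$$\underline\mu'_j(v)<\underline\mu_k(v)\qquad\text{for all }v>0. \tag{4}$$
The same holds with primed and unprimed quantities interchanged.

Let $\boldsymbol s$ and $\boldsymbol s'$ attain $Y$ and $Y'$, and put $x=\max_{k\in G}\underline\mu_k(s_k)$ and $x'=\max_{k\in G}\underline\mu'_k(s'_k)$. By symmetry we may assume $x\le x'$. If $s'_j>s_k$ for some $j\in H$ and $k=j-m$, then compatibility and (4) give
$$x'\le\underline\mu'_j(s'_j)<\underline\mu_k(s'_j)\le\underline\mu_k(s_k)\le x,$$
a contradiction. Hence $s'_H\le s_G$, and $Y+Y'\ge s_G+(d-s'_H)\ge d$. □

### A.2 Proofs for Section 5

#### A.2.1 Proof of Lemma 2

Fix an arm $j$. Write $N=N_j$, and let $W$ be either $W_j$ or $-W_j$. With $\lambda_0=2\alpha/(3\sqrt{IT})$, set
$$M(t)=\int_{\lambda_0}^\infty\exp\Big(\lambda\big(W(t)-\alpha\big)-\tfrac12\lambda^2N(t)\Big)\frac{d\lambda}\lambda .$$
This is a non-negative martingale by Tonelli's theorem. It is continuous by dominated convergence, since $W=0$ whenever $N=0$.

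Suppose that $W\ge\alpha(1+\sqrt N)$ at some time. Then the exponent is at least $\alpha v-v^2/2$, where $v=\lambda\sqrt N$. This is at least $4\alpha^2/9$ for $v\in[2\alpha/3,4\alpha/3]$, and these values lie in the range of integration because $N\le IT$. So at that time
$$M\ge e^{4\alpha^2/9}\log2=\frac{JIT\log2}{\sqrt{2\pi}}.$$
Ville's inequality and a union bound over the $2J$ choices of arm and sign give
$$IT\varepsilon\le\frac{2\sqrt{2\pi}}{\log2}\,M(0).$$

We have $\int_1^\infty e^{-u}\,du/u=0.219\ldots<\log\frac54$. Hence, for any $0<c\le\min\{2\alpha^2/3,\sqrt{IT}\}$,
$$M(0)\le\int_{c/\sqrt{IT}}^\infty e^{-u}\frac{du}u\le\log\frac{5\sqrt{IT}}{4c}.$$
Since $2\alpha^2/3\ge\frac32(1+\log I)$ and $T>3$, we may always take $c=5/4$, which proves the first claim. If $I\ge15$ we may take $c=5$, which lowers the bound on $IT\varepsilon$ by $4\sqrt{2\pi}>10$. □

#### A.2.2 Proof of Lemma 3

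On $\mathcal E$, both confidence bounds of an arm $j$ lie within $2\rho(N_j)$ of $\mu_j$.

(i) Let $k\le m$ and $0<t<t_m$. Then $\ell(t)<\mu_k<C_k^+(t)$, so arm $k$ is not discarded. Also,
$$\mu_k-2\rho(N_k(t))\le C_k^-(t)\le\ell(t)<\mu_m-\Delta .$$
By (1), and because $\rho$ is decreasing, $N_k(t)<n_{m-k+1}$. Let $t\uparrow t_m$ and sum over $k$.

(ii) If arm $j>m$ is available at a time $t>t_m$, then
$$\mu_m-\Delta\le\ell(t)<C^+_j(t)\le\mu_j+2\rho(N_j(t)),$$
so $N_j(t)<n_{j-m}$ by (1). Thus arm $j$ receives effort at most $n_{j-m}$ after $t_m$. Sum over $j$. □

#### A.2.3 Proof of Theorem 1

Fix $m\in\mathcal M$ and apply Lemma 1 with $d=4(Q_m+Q_{J-2m})/I$. Suppose that $\mathcal E$ holds and $t_m-t_{2m}\ge d$. Let $v^i$ be the effort that agent $i$ puts into arms $j>2m$ during $[t_{2m},t_m]$. The rest of its effort in this interval goes to $G\cup H$, so
$$\tau^i_G(t_m)+\tau^i_H(t_m)+v^i\ge d.$$
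No arm of $G$ is discarded before $t_m$, so Lemma 1(i) gives $Y^i\le\tau^i_G(t_m)+v^i$. Summing over agents and using Lemma 3(i) for $m$ and Lemma 3(ii) for $2m$, we obtain
$$\sum_iY^i\le Q_m+Q_{J-2m}=\frac{Id}4 .$$
(If $2m\ge J$, every $v^i$ is zero.) The $Y^i$ are independent, so by Lemma 1(ii) and Hoeffding's inequality this last event has probability at most $e^{-I/8}$.

Hence, with probability at least $1-\varepsilon-Le^{-I/8}$, the event $\mathcal E$ holds and
$$t_m-t_{2m}<\frac{4(Q_m+Q_{J-2m})}I\qquad\text{for every }m\in\mathcal M .$$
Adding these inequalities gives $It_1<D$. The suboptimal arms receive effort at most $It_1$ up to time $t_1$, and at most $Q_{J-1}$ afterwards by Lemma 3(ii). The sum defining $D$ has $2L-1$ non-zero terms, each at most $Q_{J-1}$, so $D+Q_{J-1}\le(8L-3)Q_{J-1}$.

For (2), put $y_r=y/(2r-1)$. The definition of $n_r$ gives
$$n_r=y_r+y_r\sqrt{n_r}\le y_r+y_r^2+\tfrac14n_r,$$
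so $n_r\le\frac43(y_r^2+y_r)$. Now sum over $r$, using $\sum_{r\ge1}(2r-1)^{-2}=\pi^2/8<\frac54$ and, for $r\ge2$, the bound $\frac1{2r-1}\le\frac12\log\frac r{r-1}$. □

#### A.2.4 Proof of Theorem 2

The conditions $T\ge e\sqrt{\pi/2}$ and $I\ge12\log T$ imply $I\ge15$ and $\log IT>3.9$. We bound the three terms of (3) in turn.

Put $x=\log J$. The inequality $u\le e^{u-1}$ gives $a+bx\le(b/p)\,e^{pa/b-1}J^p$ for $b,p>0$. In particular,

$$\begin{aligned}
8L-3&\le5+11.55x\le19J^{1/4},\\
1+\tfrac12x&\le1.55J^{1/6},\\
\frac{\log(JIT/\sqrt{2\pi})}{\log IT}\le1+\frac{x-\log 2}{3.9}&\le0.83+0.26x\le J^{1/6}.
\end{aligned}$$

The first two lines and (2) give
$$(8L-3)Q_{J-1}\le32J^{1/4}y^2+40J^{5/12}y. \tag{5}$$
The third line says that $y^2\le9J^{1/6}\log(IT)/\Delta^2$. Using $32J^{1/4}\le24J^{5/6}$, and $40w\le40w^2+10$ with $w=J^{5/12}y$, we get
$$(8L-3)Q_{J-1}\le64J^{5/6}y^2+10\le\frac{576J}{\Delta^2}\log IT+10.$$

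For the second term, Lemma 2 gives $IT\varepsilon<\frac{\sqrt{2\pi}}{\log2}\log IT-10$.

For the third, $L\le\frac32\log_2J$ and $e^{I/24}>\frac32$, so
$$ITLe^{-I/8}\le IT(\log_2J)\,e^{-I/12}=\frac{I\log_2J}{T^{\frac I{12\log T}-1}}.$$

Adding the three bounds proves the first claim. Since $\mathbb E[W_j(T)]=0$, the regret equals $\sum_{j\ge2}(\mu_1-\mu_j)\mathbb E[N_j(T)]$, and the second claim follows. □

### A.3 Additional Results on the Speed of Learning

*Proof of Corollary 1.* By Theorem 1 and Lemma 2, it suffices to show that $D\le28(J-1)y^2$ and to compare the failure probabilities. The hypothesis $\Delta\le4\alpha$ means $y\ge\frac12$.

For $J\ge17$, (5) gives $D\le112J^{5/12}y^2\le28(J-1)y^2$.

For $J\le16$, note that $2\rho(4y^2)\le\Delta$ and $2\rho(y^2)\le3\Delta$. So $n_1\le4y^2$ and $n_r\le y^2$ for $r\ge2$, whence $Q_r\le(r+3)y^2$ for $r\ge1$. Summing gives $D\le4\big((L-1)J+6L-2\big)y^2$. This is at most $28(J-1)y^2$ whenever $(8-L)J\ge6L+5$. For $L=1,2,3,4$, that condition already holds at the smallest possible values $J=2,3,5,9$.

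Finally, we may assume $(\log_2J)e^{-I/12}<1$, and must check that $L\le e^{I/24}\log_2J$. This is clear for $J=2$ and $J=4$. For $J=3$ the assumption forces $I\ge6$, and $e^{1/4}\log_23>2$. For $J\ge5$ it gives $e^{I/24}>\sqrt{\log_2J}>\frac32\ge L/\log_2J$. □

To see that Corollary 1 needs a restriction on $\Delta$, fix $I,J,T$ and let $\Delta\to\infty$. The time $t$ in the corollary is then of order $\Delta^{-2}$. With probability tending to one, every $W_j$ stays below $\alpha/2$ on $[0,t]$. In that case $\ell(t)\le\mu_1-\alpha/(2It)$, which is less than $\mu_1-\Delta$ for large $\Delta$.
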